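# Optimal radii for learned perturbation sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional variational autoencoder (CVAE) defines a perturbation set by decoding a ball in its latent space. Wong and Kolter (2021) bounded the radius at which this ball must contain an accurate reconstruction of a perturbed example. We determine the smallest such radius exactly, under the same assumption, in every dimension and at every confidence level of at least $2\Phi(\sqrt3)-1\approx 91.7\%$. Its square is a quantile of an explicit weighted chi-square variable, and the threshold is sharp. The radius can be smaller than the earlier one by a factor of order $\sqrt k$ in latent dimension $k$. The proof rests on a new Gaussian inequality: at these levels, converting the squared mean of a coordinate into variance never decreases the quantile of the norm. We also obtain a nearly tight likelihood guarantee, find the best constant in the average error bound up to a universal factor in its logarithm, and solve the radius problem at high confidence when only the total KL divergence is known.

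## 1 Introduction

Robust training needs a description of the perturbations that a model should withstand. For effects such as lighting or weather, Wong and Kolter (2021) proposed learning this description: one trains a CVAE on pairs of examples and decodes a latent ball. Their main theoretical result says that a good CVAE objective forces the resulting set to contain a close approximation of the perturbed example, and to give that example a likelihood bounded from below.

The radius in this result is also the radius that a downstream classifier must defend, so any slack in it is costly. This leads to the question we study:

*What is the smallest latent ball for which the CVAE objective guarantees a good reconstruction?*

The earlier radius scales every coordinate by the largest possible posterior standard deviation, and then adds the largest possible shift of the mean. We show that at the usual confidence levels the mean costs nothing. The worst posterior is centered and spends its whole KL budget on variance, which gives an exact formula. We then sharpen the likelihood guarantee and treat the case of a single total budget.

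## 2 Background and related work

**Learned perturbation sets.** The framework and the two properties in Section 3 are due to Wong and Kolter (2021). Wu et al. (2022) use their guarantees in neural network verification. We know of no later sharpening of them.

**Extremal problems for Gaussians.** Zhang et al. (2021) and Xiao et al. (2026) maximize one KL divergence between Gaussians under constraints on others. Our objective is a tail probability, which has no closed form. Bock et al. (1987) and Székely and Bakirov (2003) compare tails of centered quadratic forms with a fixed trace. From this line of work we borrow the use of Laplace transforms to turn a tail comparison into a question about the mode of an auxiliary density.

The closest precursor of our Gaussian inequality is Theorem 1 of Kaplan and Liu (2025) on confidence intervals for biased estimators. They found the one-dimensional case and the value 91.7% by numerical study. We give a proof in all dimensions and with arbitrary weights.

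**Convex functions of Gaussian vectors.** We use the inequality of Ehrhard (1983). Kwapień (1994) deduced from it that the median of a convex function is at most its mean, Valettas (2019) applied it to chi-square coordinates, and Fogarty (2026) used it to compare tails above the median when symmetric noise is added. We combine it with a crossing argument in the style of Karlin and Novikoff (1963) and with a new monotonicity along the heat flow.

## 3 Perturbation sets learned with a CVAE

Let $x\in\mathbb R^m$ be a perturbed version of $y$. The CVAE has a prior $\mathcal N(\mu(y),\sigma^2(y))$ and a posterior on $\mathbb R^k$, both Gaussian with diagonal covariance. Its likelihood is $p(x|z,y)=\mathcal N(g(z,y),I)$ for an arbitrary measurable decoder $g$.

We work in the coordinates $u=(z-\mu(y))/\sigma(y)$. The prior becomes $\gamma=\mathcal N(0,I)$ and the posterior becomes $q=\mathcal N(\nu,\operatorname{diag}v)$. Write
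$$\ell(u)=\|g(u\cdot\sigma(y)+\mu(y),y)-x\|_2^2,\qquad \lambda_i=\nu_i^2,\qquad \omega(v)=v-1-\log v .$$
Let $\mathcal B_\epsilon=\{\|u\|_2\le\epsilon\}$, and let $\gamma_\epsilon$ be $\gamma$ conditioned on $\mathcal B_\epsilon$.

The *necessary subset* property at error $\delta$ asks for a point $u\in\mathcal B_\epsilon$ with $\ell(u)\le\delta$. The *sufficient likelihood* property asks for a lower bound on
$$\mathcal L_\epsilon=\mathbb E_{\gamma_\epsilon}[p(x|z,y)]=(2\pi)^{-m/2}\,\mathbb E_{\gamma_\epsilon}[e^{-\ell/2}].$$

**Assumption 1.** For given $D>0$ and $K_1,\dots,K_k\ge0$,
$$\mathbb E_q[\ell]\le D,\qquad \lambda_i+\omega(v_i)\le K_i\quad(1\le i\le k).$$

This is Assumption 1 of Wong and Kolter, with $D=-2R-m\log2\pi$ for their reconstruction threshold $R$. The second condition says that coordinate $i$ has KL divergence at most $K_i/2$. We call a posterior *feasible* if it satisfies this condition.

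**Definition 1.** For $0<\alpha<1$, the *optimal radius* $\epsilon^*$ is the least $\epsilon$ such that every CVAE satisfying Assumption 1 has a point $u\in\mathcal B_\epsilon$ with $\ell(u)\le D/(1-\alpha)$.

Let $a_i\le1\le b_i$ be the roots of $\omega=K_i$, and set
$$K=\sum_iK_i,\qquad K_\infty=\max_iK_i,\qquad S=\sum_ib_i,\qquad B^2=\max_ib_i.$$
Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normals with distribution function $\Phi$. The quantile $\tau_\alpha(Y)$ is defined by $\mathbb P(Y>\tau_\alpha(Y))=\alpha$, and $r^2=\tau_\alpha(\chi_k^2)$. In this notation, Theorem 1 of Wong and Kolter states that
$$\epsilon^*\le Br+\sqrt K. \tag{1}$$

## 4 Sharp guarantees for CVAE perturbation sets

This section states and interprets the results, and Appendix A proves them. The first theorem identifies the optimal radius.

**Theorem 1.** *Let*
$$\rho^2=\tau_\alpha\Big(\sum_{i=1}^k b_iZ_i^2\Big),\qquad \alpha_*=\mathbb P(Z^2>3)=0.0832\ldots$$

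*(a) If $\alpha\le\alpha_*$, then $\epsilon^*=\rho$ for every $k$ and all budgets $K_i$.*

*(b) If $\alpha>\alpha_*$, then for every $k$ there are budgets with $\epsilon^*>\rho$.*

*(c) For every $\alpha\in(0,1)$,*
$$\rho\le\epsilon^*\le\min\Big\{\rho+\sqrt K,\ \max\big(\rho,\sqrt{S+4B^2}\big)\Big\}.$$
*Moreover, $\epsilon^*=\rho$ whenever $K_\infty\le1$ or $(1-\alpha)\sqrt k\ge7B^4e^{K_\infty}$.*

Since $\rho\le Br$, Theorem 1 implies (1) at every level. For a closed form, Gaussian concentration and the bound $b_i\le1+K_i+\sqrt{2K_i}$ give
$$\rho\le\sqrt{k+K+\sqrt{2kK}}+B\sqrt{2\log(1/\alpha)}.$$
Thus $B$ no longer multiplies $\sqrt k$. If $\alpha$ is fixed and one coordinate carries the whole budget $K=k$, then (1) has order $k$, while $\epsilon^*$ has order $\sqrt k$.

The main step is the following inequality, which makes no reference to autoencoders.

**Proposition 1.** *For all $k$, all $\nu_i\in\mathbb R$, all $v_i>0$ and all $\alpha\le\alpha_*$,*
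$$\tau_\alpha\Big(\sum_i(\nu_i+\sqrt{v_i}Z_i)^2\Big)\le\tau_\alpha\Big(\sum_i(\nu_i^2+v_i)Z_i^2\Big).$$
*For each $\alpha>\alpha_*$ there is a counterexample with $k=1$.*

The second theorem concerns sufficient likelihood. Wong and Kolter approach this property through their Theorem 2, a bound of the form $\mathbb E_{\gamma_r}[\ell]\le HD/(1-\alpha)$. Let $H^*$ be the least $H$ for which this holds for all CVAEs satisfying Assumption 1.

**Theorem 2.** *Let $0<\alpha<1$.*

*(a) Put $A=\min_ia_i$, $M=\sum_i(e^{K_i}-1)$, $L=\sum_i\log b_i$, and*
$$U=\big(r/\sqrt A+\sqrt M\big)^2-r^2+L.$$
*Then $e^{U/38}\le H^*\le e^{U/2}$.*

*(b) Under Assumption 1, every $\epsilon\ge\epsilon^*$ satisfies*
$$\mathcal L_\epsilon\ge(2\pi)^{-m/2}\exp\Big(-\frac{D+K}{2(1-\alpha)}\Big).$$
*Conversely, some CVAE satisfying Assumption 1 has, for all such $\epsilon$,*
$$\mathcal L_\epsilon\le\frac{(2\pi)^{-m/2}}{1-\alpha}\exp\Big(-\frac{D+K-K/D}{2}\Big).$$

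The constant of Wong and Kolter charges $r^2$ to each coordinate separately. For fixed $\alpha$ and fixed equal positive budgets, its logarithm has order $k^2$. Part (a) shows that the true order is $k$.

Since $1/A\ge e^{K_\infty}$, part (a) also shows that $H^*$ is doubly exponential in $K_\infty$. A likelihood bound derived from it by Jensen's inequality is therefore triply exponentially small. Part (b) avoids this loss by truncating at $\epsilon^*$ instead of $r$, so that one ball serves both properties.

In practice one often records only the total divergence. Let $\epsilon^*_{\rm tot}$ be the optimal radius when the coordinate budgets are replaced by $KL(q\|\gamma)\le K/2$, and $q$ may have any covariance matrix. The third theorem reduces this problem to a single scalar parameter.

**Theorem 3.** *Let $k\ge2$, $K>0$ and $\alpha\le\mathbb P(Z^2>5)=0.0253\ldots$ Then, with independent chi-square variables,*
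$$(\epsilon^*_{\rm tot})^2=\max\big\{\tau_\alpha(v\chi_1^2+w\chi_{k-1}^2):\ v\ge w\ge1,\ \omega(v)+(k-1)\omega(w)=K\big\}.$$

## 5 Conclusion

For $\alpha\le\alpha_*$, the radius guaranteed by the CVAE objective is exactly $\rho$. A smaller guaranteed radius at the same error needs further information, such as regularity of the decoder. For $\alpha>\alpha_*$, we give the exact value only in the cases covered by Theorem 1(c), and two-sided bounds otherwise. We do not claim that the constant 38 in Theorem 2 or the threshold in Theorem 3 is optimal.

## References

- M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman. Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.*, 1987.
- A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.
- C. B. Fogarty. Gaussian comparison above the median. arXiv:2607.06874, 2026.
- D. M. Kaplan and X. Liu. Confidence intervals for intentionally biased estimators. arXiv:2502.00450, 2025.
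- S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific J. Math.*, 1963.
- S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.
- G. J. Székely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields*, 2003.
- P. Valettas. On the tightness of Gaussian concentration for convex functions. *J. Anal. Math.*, 2019.
- E. Wong and J. Z. Kolter. Learning perturbation sets for robust machine learning. *ICLR*, 2021. arXiv:2007.08450.
- H. Wu et al. Toward certified robustness against real-world distribution shifts. arXiv:2206.03669, 2022.
- S. Xiao et al. Relaxed triangle inequality for Kullback-Leibler divergence between multivariate Gaussian distributions. arXiv:2602.02577, 2026.
- M. Yamazato. Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.*, 1978.
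- Y. Zhang et al. On the properties of Kullback-Leibler divergence between multivariate Gaussian distributions. arXiv:2102.05485, 2021.

## A Theoretical results

Summands in expressions such as $Q+v\chi^2_2+W$ are independent. We write
$$Q=\sum_i(\sqrt{\lambda_i}+\sqrt{v_i}Z_i)^2,$$
which has the law of $\|u\|_2^2$ under $q$. Every continuous $\ell\ge0$ comes from a decoder, namely $g=x+\sqrt\ell\,e_1$. From here on, $x$ denotes a real variable. The density $p_n$ of $\chi_n^2$ satisfies
$$p_{n+2}(x)=xp_n(x)/n,\qquad p_n=p_{n+2}+2p_{n+2}'. \tag{2}$$

### A.1 Proof of Theorem 1

Five lemmas precede the proof. Lemma 1 removes the decoder. Lemmas 2–4 locate the mode of an auxiliary density, and Lemma 5 shows that this mode decides whether a mean should be exchanged for variance.

**Lemma 1.** *The number $(\epsilon^*)^2$ is the maximum of $\tau_\alpha(Q)$ over feasible posteriors.*

*Proof.* The maximum exists by compactness. If $\epsilon^2$ is at least this maximum, then $q(\mathcal B_\epsilon)\ge1-\alpha$. Hence $\mathbb E_q[\ell\mid\mathcal B_\epsilon]\le D/(1-\alpha)$, and some point of the ball has at most this error.

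Otherwise, choose a feasible $q$ and $\epsilon'>\epsilon$ with $\beta=q(\mathcal B_{\epsilon'})<1-\alpha$. Take a continuous $\ell$ with values in $[0,D/\beta]$ that equals $D/\beta$ on $\mathcal B_\epsilon$ and vanishes outside $\mathcal B_{\epsilon'}$. Then $\mathbb E_q\ell\le D$, but $\ell>D/(1-\alpha)$ throughout $\mathcal B_\epsilon$. ∎

Say that a real random variable $W$ with distribution function $F$ has *property (E)* if $\Phi^{-1}\circ F$ is concave on $\{F>0\}$, with the value $+\infty$ allowed. Ehrhard's inequality states that for convex sets $C,C'$ of positive measure and $0<\theta<1$,
$$\Phi^{-1}\big(\gamma(\theta C+(1-\theta)C')\big)\ge\theta\,\Phi^{-1}(\gamma(C))+(1-\theta)\,\Phi^{-1}(\gamma(C')).$$
Applied to sublevel sets, it shows that every convex function of a Gaussian vector has property (E). We need a slightly larger class.

**Lemma 2.** *Let $\Pi$ be the sum of a Poisson number of i.i.d. exponential variables. Let $V$ be a convex function of a Gaussian vector independent of $\Pi$. Then $V+\Pi$ has property (E). Moreover,*
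$$(\sqrt\lambda+\sqrt vZ)^2\overset d=v\chi_1^2+\Pi \tag{3}$$
*when the Poisson mean is $\lambda/(2v)$ and the exponential mean is $2v$.*

*Proof.* Let $\kappa>0$ be the Poisson mean and $c$ the exponential mean; the case $\kappa=0$ is immediate. For $N>\kappa$, the function
$$\zeta(z)=c\,\big(\log(\kappa/N)-\log(1-\Phi(z))\big)_+$$
is convex, because $1-\Phi$ is log-concave. The variable $\zeta(Z)$ is zero with probability $1-\kappa/N$, and is otherwise exponential with mean $c$.

So the sum of $V$ and $N$ independent copies of $\zeta(Z)$ has property (E), and it converges in law to $V+\Pi$. The concavity inequality passes to the limit at continuity points of the limiting distribution function. It extends to all points by right continuity.

Both sides of (3) have Laplace transform $(1+2\theta v)^{-1/2}\exp(-\theta\lambda/(1+2\theta v))$. ∎

The next lemma is the source of the constant $\alpha_*$. Its proof follows the mode of a density along the heat flow.

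**Lemma 3.** *Let $n\ge1$ and $s>0$. If $\mathbb P(\chi_n^2+\sqrt sZ>t)\le\mathbb P(\chi_n^2>n+2)$, then the density of $\chi_{n+4}^2+\sqrt sZ$ has nonpositive derivative at $t$.*

*Proof.* Let $f$ and $w$ be the densities of $\chi_n^2+\sqrt sZ$ and $\chi_{n+4}^2+\sqrt sZ$. Primes denote derivatives in $x$, and dots denote derivatives in $s$. Both densities are positive and smooth, and satisfy $\dot f=f''/2$ and $\dot w=w''/2$. By (2),
$$f=w+4w'+4w''.$$
Convolving $xp_{n+4}$ with the $\mathcal N(0,s)$ density gives $xw+sw'$. Also, (2) gives $(1+2\partial_x)(xp_{n+4})=(n+4)p_{n+4}$. Therefore
$$2sw''+(2x+s)w'+(x-n-2)w=0.$$

Let $\xi$ be a maximizer of $w$, and put $\kappa=-w''(\xi)/w(\xi)\ge0$. Evaluating the last equation and its derivative at $\xi$ gives
$$\xi=n+2+2s\kappa,\qquad 2s\,w'''(\xi)/w(\xi)=(2\xi+s)\kappa-1. \tag{4}$$
If $\kappa=0$, then $w'''(\xi)\ne0$, which is impossible at a maximum. Hence $\kappa>0$. Since $w$ is a convolution of log-concave densities, it is log-concave, so $\xi$ is unique. By the implicit function theorem, $\xi$ and $\kappa$ are smooth in $s$.

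We have two upper bounds on $\kappa$. First, $f(\xi)=(1-4\kappa)w(\xi)>0$ gives $\kappa<1/4$. Second, $e^{x^2/(2s)}w(x)$ is a Laplace transform of a positive measure, hence log-convex, which gives $\kappa\le1/s$.

Differentiating $w'(\xi)=0$ in $s$ gives $w'''(\xi)=2\kappa\dot\xi\,w(\xi)$. Substituting this and $\dot\xi=2\kappa+2s\dot\kappa$ into (4) yields
$$8s^2\kappa\dot\kappa=J,\qquad J:=(2n+4)\kappa-1+s\kappa(1-4\kappa).$$
At a zero of $J$ we have $\dot\kappa=0$, so $\dot J=\kappa(1-4\kappa)>0$. Thus, if $J$ were ever positive, it would remain positive. Then $\kappa$ would increase from that time on, contradicting $0<\kappa\le1/s$. We conclude that $\dot\kappa\le0$.

Now let $P(s)=\int_\xi^\infty f$. Since $f'(\xi)=(8\kappa\dot\xi-4\kappa)w(\xi)$,
$$\dot P=-\tfrac12f'(\xi)-f(\xi)\dot\xi=(2\kappa-\dot\xi)\,w(\xi)=-2s\dot\kappa\,w(\xi)\ge0.$$
As $s\to0$, (4) and $\kappa<1/4$ give $\xi\to n+2$. Hence $P(s)\ge\mathbb P(\chi_n^2>n+2)$ for all $s$. The hypothesis therefore forces $t\ge\xi$, and so $w'(t)\le0$. ∎

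Matching two moments extends this from Gaussian noise to every variable with property (E).

**Lemma 4.** *Let $n\ge1$ and let $W$ have property (E). If $\mathbb P(\chi_n^2+W>t)\le\mathbb P(\chi_n^2>n+2)$, then the density of $\chi_{n+4}^2+W$ has nonpositive derivative at $t$.*

*Proof.* Let $X\sim\chi_n^2$, $G(x)=\mathbb P(W\le t-x)$ and $\beta=\mathbb EG(X)$. Then $\beta<1$. The number $x_\beta$ defined by $\mathbb P(X\le x_\beta)=\beta$ is at least $n+2$. By (2), the derivative in question is
$$\mathbb E\,p_{n+4}'(t-W)=\int_0^\infty Gp_{n+4}''=\frac14\,\mathbb E\Big[G(X)\Big(1-\frac{2X}n+\frac{X^2}{n(n+2)}\Big)\Big]. \tag{5}$$
If $G=1_{[0,x_\beta]}$ almost everywhere on $(0,\infty)$, this equals $p_{n+4}'(x_\beta)\le0$. Otherwise,
$$\mathbb E[X1_{\{X\le x_\beta\}}]<\mathbb E[XG(X)]<n\beta. \tag{6}$$
The first inequality follows by integrating $(G-1_{[0,x_\beta]})(x-x_\beta)\ge0$. The second holds because $G$ is nonincreasing and nonconstant.

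For $\sigma>0$, let $G_\sigma(x)=\Phi((t_\sigma-x)/\sigma)$, where $t_\sigma$ is chosen so that $\mathbb EG_\sigma(X)=\beta$. This function depends continuously on $\sigma$. It tends almost everywhere to $1_{[0,x_\beta]}$ as $\sigma\to0$, and to the constant $\beta$ as $\sigma\to\infty$. By (6), we can choose $\sigma$ so that $\Delta=G-G_\sigma$ satisfies
$$\mathbb E\Delta(X)=\mathbb E[X\Delta(X)]=0.$$

By property (E), the set $\{x>0:\Delta(x)>0\}$ is an interval. There are three cases.

- If it is empty, then $\Delta\le0$ has mean zero, so $\Delta=0$ almost everywhere.
- If it is unbounded with left endpoint $x_1$, then $\Delta(x)(x-x_1)\ge0$ has mean zero, so again $\Delta=0$ almost everywhere.
- If it has finite endpoints $x_1,x_2$, then $\Delta(x)(x-x_1)(x-x_2)\le0$.

In every case $\mathbb E[X^2\Delta(X)]\le0$. So (5) is at most the same expression with $G_\sigma$ in place of $G$. That expression is the derivative at $t_\sigma$ of the density of $\chi_{n+4}^2+\sigma Z$. Since $\mathbb P(\chi_n^2+\sigma Z>t_\sigma)=1-\beta$, it is nonpositive by Lemma 3. ∎

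Let $T(t)=\mathbb P(Q>t)$. Symmetrizing the density of $q$ in each coordinate expresses it through the factors $\cosh(u_i\sqrt{\lambda_i}/v_i)$, which are entire in $\lambda_i$. Hence $T$ is smooth for $t>0$, $\lambda_i\ge0$ and $v_i>0$, with $\partial_tT<0$. Along a smooth path of parameters, the derivative of $\tau_\alpha(Q)$ therefore has the same sign as the derivative of $T(t)$, taken at fixed $t$ and evaluated at $t=\tau_\alpha(Q)$.

**Lemma 5.** *Fix a coordinate with parameters $(\lambda,v)$. Let $f_2$ and $f_4$ be the densities of $Q+v\chi_2^2$ and $Q+v\chi_4^2$. Then*
$$\partial_\lambda T=f_2,\qquad \partial_vT=f_2-2\lambda f_4',\qquad f_2=f_4+2vf_4'.$$

*Proof.* The Laplace transform of $T$ is $(1-\Psi)/\theta$, where
$$\Psi(\theta)=\prod_i(1+2\theta v_i)^{-1/2}\exp\Big(-\frac{\theta\lambda_i}{1+2\theta v_i}\Big).$$
Its derivatives in $\lambda$ and $v$ are
$$\frac{\Psi}{1+2\theta v}\qquad\text{and}\qquad\frac{\Psi}{1+2\theta v}-\frac{2\lambda\theta\,\Psi}{(1+2\theta v)^2}.$$
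The transforms of $f_2$, $f_4$ and $f_4'$ are $\Psi/(1+2\theta v)$, $\Psi/(1+2\theta v)^2$ and $\theta\Psi/(1+2\theta v)^2$. All three identities follow by uniqueness. ∎

*Proof of Proposition 1.* Fix a coordinate, and increase $v$ with $\lambda+v$ held constant until $\lambda=0$. By Lemma 5,
$$dT/dv=-2\lambda f_4'.$$
At each point of this path, Lemma 2 gives $Q\overset d=v(\chi_1^2+W)$, where $W$ has property (E). Thus $f_4$ is the density of $v(\chi_5^2+W)$. If $\alpha\le\alpha_*$, Lemma 4 with $n=1$ gives $f_4'(\tau_\alpha(Q))\le0$, so the quantile does not decrease. Treating the coordinates in turn proves the inequality.

Now let $\alpha>\alpha_*$, $k=1$ and $v=1-\lambda$. At $\lambda=0$ the quantile lies in $(0,3)$, where $f_4'=p_5'>0$. By continuity, the quantile is strictly increasing in $\lambda$ near $0$. For small $\lambda>0$, this gives
$$\tau_\alpha\big((\sqrt\lambda+\sqrt{1-\lambda}\,Z)^2\big)>\tau_\alpha(Z^2), \tag{7}$$
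which is the required counterexample. ∎

*Proof of Theorem 1.* The posterior with $\nu=0$ and $v_i=b_i$ is feasible, so Lemma 1 gives $\epsilon^*\ge\rho$. Every feasible posterior has $a_i\le v_i\le b_i$, and hence
$$\lambda_i+v_i\le K_i+1+\log v_i\le K_i+1+\log b_i=b_i. \tag{8}$$

**(a)** Combine Lemma 1, Proposition 1 and (8).

**(b)** Fix $\lambda$ as in (7). Give the first coordinate the parameters $(c\lambda,c(1-\lambda))$ and the budget $K_1=c-1-\log(c(1-\lambda))$. Give all other coordinates budget zero. As $c\to\infty$ we have $b_1/c\to1$. Thus $\rho^2/c$ tends to the right side of (7), while $\tau_\alpha(Q)/c$ tends to the left side. Lemma 1 gives $\epsilon^*>\rho$ for large $c$.

**(c)** The triangle inequality gives $\sqrt Q\le(\sum_ib_iZ_i^2)^{1/2}+\sqrt K$, so $\epsilon^*\le\rho+\sqrt K$.

For the other claims we use a second path. Fix a coordinate, and increase $v$ with $\lambda+\omega(v)$ held constant until $\lambda=0$ and $v\ge1$. The posterior stays feasible, and Lemma 5 gives
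$$v\,\frac{dT}{dv}=f_2-2v\lambda f_4'=(1-\lambda)f_2+\lambda f_4. \tag{9}$$
After all coordinates have been treated, the posterior is centered with $v_i\le b_i$. It therefore suffices to show that (9) is nonnegative at the relevant $t$.

*Small budgets.* If $K_\infty\le1$, then $\lambda\le1$, so (9) is nonnegative for all $t$. Hence $\epsilon^*=\rho$.

*Large $t$.* Let $Y=Q+v\chi_4^2$ have distribution function $F_4$. By Ehrhard's inequality, $\eta=\Phi^{-1}\circ F_4$ is concave on $(0,\infty)$. Since $\eta(Y)$ is standard normal, Jensen's inequality gives $\eta(\mathbb EY)\ge0$. Consequently
$$f_4'=\Phi'(\eta)\big(\eta''-\eta\,(\eta')^2\big)\le0\quad\text{on }[\mathbb EY,\infty).$$
By (8), $\mathbb EY\le S+4B^2$. So for each fixed $t\ge S+4B^2$, (9) is nonnegative along the paths, and $\mathbb P(Q>t)\le\mathbb P(\sum_ib_iZ_i^2>t)$. Taking $t=\max(\rho^2,S+4B^2)$ proves the second upper bound.

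*Large dimension.* Suppose $(1-\alpha)\sqrt k\ge7B^4e^{K_\infty}$. Every $v_i$ is at least $a=e^{-1-K_\infty}$. Split $\sqrt{v_i}Z_i$ into independent normals of variances $a$ and $v_i-a$, condition on the second, and apply (3). This writes $Q$ in law as $a\chi_k^2$ plus an independent variable.

By Stirling's bound, $\sup p_k\le1/(2\sqrt{\pi(k-2)})\le1/(2\sqrt k)$ for $k\ge3$. So the density of $Q$, and hence also $f_4$, is at most $\bar f=1/(2a\sqrt k)$. By (8) and the hypothesis,
$$(4v+2v\lambda)\bar f\le\tfrac92B^4\bar f\le1-\alpha.$$
At $t=\tau_\alpha(Q)$ we therefore have
$$F_4\ge1-\alpha-4v\bar f\ge2v\lambda\bar f\ge2v\lambda f_4.$$
The function $F_4=\Phi\circ\eta$ is log-concave, so $f_4'\le f_4^2/F_4$. If $f_4'>0$, it follows that $2v\lambda f_4'\le f_4\le f_2$, and (9) is nonnegative. If $f_4'\le0$, this is immediate. So the quantile does not decrease along the paths, and $\epsilon^*=\rho$. ∎

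### A.2 Proof of Theorem 2

Part (a) is an estimate of a density ratio. The lower bound in part (b) is the standard variational bound, applied to the posterior conditioned on the ball.

*Proof of (a).* We have $(1-\alpha)\mathbb E_{\gamma_r}\ell=\int_{\mathcal B_r}\ell\,d\gamma$. Since $\ell$ can be concentrated near any point of the ball, $H^*$ is the supremum of $\gamma(u)/q(u)$ over feasible $q$ and $u\in\mathcal B_r$. Thus
$$h:=2\log H^*=\sup\Big\{\sum_i\Big(\frac{(u_i-\nu_i)^2}{v_i}+\log v_i\Big)-\|u\|_2^2\Big\}.$$
Feasibility gives $A\le v_i\le b_i$. It also gives $\lambda_i+v_i\le1+\log(e^{K_i}v_i)\le e^{K_i}v_i$, so $\sum_i\lambda_i/v_i\le M$. By the triangle inequality, the expression in braces is at most
$$\big(\|u\|_2/\sqrt A+\sqrt M\big)^2-\|u\|_2^2+L.$$
This is nondecreasing in $\|u\|_2$, so $h\le U$.

For the lower bound we may assume $K>0$. Choose $j$ with $a_j=A$, and test three configurations.

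1. Taking $\nu=0$, $v_i=b_i$ and $u=0$ gives $L\le h$.
2. Taking $v_i=e^{-K_i}$, $\nu_i=\sqrt{1-e^{-K_i}}$ and $u_i=-r\sqrt{(e^{K_i}-1)/M}$ gives $M+2r\sqrt M-K\le h$.
3. Taking $\nu=0$, $v_j=A$, all other $v_i=1$, and $u=re_j$ gives $r^2(1/A-1)+\log A\le h$.

For each $i$, either $e^{K_i}\le b_i$ or $\omega(e^{K_i})\ge K_i$. Hence $K_i\le\log b_i+\omega(e^{K_i})$, and summing gives $K\le L+(M-K)\le2h$. In particular $M+2r\sqrt M\le3h$.

Next, $1-a_j\le\sqrt{2K_j}\le b_j-1$, so
$$-\log A=K_j+1-a_j\le2K_j+\log b_j\le5h.$$
Thus $r^2(1/A-1)\le6h$. Finally, $2r\sqrt{M/A}\le2r\sqrt M+M+r^2(1/A-1)$, which yields
$$U\le2r^2(1/A-1)+2(M+r\sqrt M)+L\le19h.\qquad∎$$

*Proof of (b).* By Lemma 1, $\beta=q(\mathcal B_\epsilon)\ge1-\alpha$. Let $q_\epsilon$ be $q$ conditioned on $\mathcal B_\epsilon$. The chain rule for the partition into the ball and its complement gives $\beta\,KL(q_\epsilon\|\gamma_\epsilon)\le KL(q\|\gamma)\le K/2$. By Jensen's inequality,
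$$\log\mathbb E_{\gamma_\epsilon}e^{-\ell/2}\ge-\tfrac12\mathbb E_{q_\epsilon}\ell-KL(q_\epsilon\|\gamma_\epsilon)\ge-\frac{D+K}{2\beta}.$$

For the converse, take $\nu=0$ and $v_i=a_i$. Under $q$, the variable $\Lambda=2\log(q/\gamma)$ has mean $K$ and variance $2\sum_i(1-a_i)^2\le4K$. Put $d=D-K/D$ and $\ell=(K+d-\Lambda)_+$. By Cauchy–Schwarz,
$$\mathbb E_q\ell\le\tfrac12\big(d+\sqrt{d^2+4K}\big)=D.$$
Also $e^{-\ell/2}\le e^{-(K+d)/2}q/\gamma$, and $\gamma(\mathcal B_\epsilon)\ge1-\alpha$ because $\epsilon\ge\rho\ge r$. Integrating against $\gamma_\epsilon$ gives the claim. ∎

### A.3 Proof of Theorem 3

We show that a worst posterior of any other shape would contradict Lemma 4. We use the theorem of Yamazato (1978) that every self-decomposable law on $\mathbb R$ is unimodal. It applies to every sum of independent gamma variables.

*Proof.* A rotation diagonalizes the posterior covariance and preserves both $\gamma$ and the balls. Maximizing Theorem 1(a) over the division of the budget gives
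$$t:=(\epsilon^*_{\rm tot})^2=\max\Big\{\tau_\alpha\Big(\sum_iv_iZ_i^2\Big):\sum_i\omega(v_i)\le K\Big\}.$$
Take a maximizer with $v_1\ge\dots\ge v_k$, and let $Q=\sum_iv_iZ_i^2$. The quantile is strictly increasing in each $v_i$, so $v_k\ge1$ and the constraint is active. We must show that $v_2=v_k$. Suppose instead that $v_2>v_k$.

*Optimality conditions.* The vector $v$ maximizes $T(t)$ under the constraint, whose gradient is nonzero because $K>0$. Let $d(c)$ be the density of $Q+c\chi_2^2$ at $t$. By Lemma 5, there is a Lagrange multiplier $\xi$ with $d(v_i)=\xi\omega'(v_i)$ for all $i$. Hence
$$\varphi(c)=c\big(d(c)-\xi\omega'(c)\big)=c\,d(c)-\xi(c-1)$$
vanishes at every $v_i$.

If $v_1>v_2$, the second divided difference $\varphi[v_1,v_2,v_k]$ is zero. If $v_1=v_2$, then $e_1-e_2$ is tangent to the constraint. The second derivative of the Lagrangian in this direction is
$$2\big(d'(v_1)-\xi\omega''(v_1)\big)=2\varphi'(v_1)/v_1,$$
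and it must be nonpositive. Then $\varphi[v_1,v_1,v_k]=\varphi'(v_1)/(v_1-v_k)\le0$. In both cases, $\varphi[v_1,v_2,v_k]\le0$.

The second divided difference of $c\mapsto c/(1+2\theta c)$ at these three points is $-2\theta\prod_{i\in\{1,2,k\}}(1+2\theta v_i)^{-1}$. Inverting Laplace transforms gives $\varphi[v_1,v_2,v_k]=-2f_Y'(t)$, where $f_Y$ is the density of
$$Y=Y_0+v_k\chi_2^2,\qquad Y_0=Q+v_1\chi_2^2+v_2\chi_2^2.$$
Therefore $f_Y'(t)\ge0$.

*Equalizing the added terms.* From $f_{Y_0}=f_Y+2v_kf_Y'$ we obtain
$$\big(e^{x/(2v_k)}f_Y'\big)'=e^{x/(2v_k)}f_{Y_0}'/(2v_k).$$
Since $Y_0$ is unimodal, $e^{x/(2v_k)}f_Y'$ is first nondecreasing and then nonincreasing. It vanishes at $0$ and is nonnegative at $t$. So $f_Y'\ge0$ on $[0,t]$, and it is not identically zero there because $f_Y(t)>0$.

For $c\le v_1$, the variable $v_1\chi_2^2$ has the law of $c\chi_2^2+Iv_1\chi_2^2$, where $I$ is an independent Bernoulli variable of mean $1-c/v_1$. Hence $Y^*=Q+v_1\chi_6^2$ has the law of $Y+\Xi$ for an independent $\Xi\ge0$. Since $v_k<v_1$, the support of $\Xi$ is $[0,\infty)$. It follows that
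$$f_{Y^*}'(t)=\mathbb Ef_Y'(t-\Xi)>0. \tag{10}$$

*The contradiction.* Write $Q=v_1(Z_1^2+W)$. Then $W$ has property (E), and $Y^*\overset d=v_1(\chi_7^2+W)$. By (2) and $\alpha\le\mathbb P(Z^2>5)$,
$$\mathbb P(\chi_3^2+W>t/v_1)=\mathbb E[Z_1^21_{\{Q>t\}}]\le5\alpha+\mathbb E(Z_1^2-5)_+\le\mathbb E[Z_1^21_{\{Z_1^2>5\}}]=\mathbb P(\chi_3^2>5).$$
Lemma 4 with $n=3$ now gives $f_{Y^*}'(t)\le0$, contradicting (10). Hence $v_2=\dots=v_k$, which proves the theorem. ∎
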